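# The multi-terminal vertex separator problem: A complete polyhedral description for HHD-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V\cup T,E)$ be a graph with a stable set $T$ of $k$ terminals. The multi-terminal vertex separator problem asks for a smallest subset of $V$ meeting every path between two terminals. Cornaz, Magnouche, Mahjoub and Martin found several families of valid inequalities and facets for the associated polytope. We introduce the hub inequalities, which include their path, star tree, clique star and terminal tree inequalities. We prove that the hub inequalities and the upper bounds describe the polytope, for every way of attaching terminals to $G[V]$, if and only if $G[V]$ is HHD-free, that is, has no induced house, domino or cycle of length at least five. When $G[V]$ is HHD-free, we also obtain a min–max theorem, an extended formulation of size $O(k|V|^5)$ and a polynomial time algorithm. If any single one of the forbidden subgraphs is allowed, the problem with three terminals is NP-hard and has no extended formulations of polynomial size. Finally, we show that separating the terminal tree inequalities is NP-complete, although a larger family can be separated in polynomial time.

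*Keywords:* Vertex separator problem, Node multiway cut, Polytope, Extended formulation, HHD-free graph, Complexity, Separation algorithm

## 1. Introduction

Consider a simple graph $G=(V\cup T,E)$ in which the vertices of $T$ are called *terminals*. A *separator* is a set $S\subseteq V$ that meets every path between two distinct terminals. The *multi-terminal vertex separator problem* (MTVSP), also known as node multiway cut, is to find a separator of minimum size or weight. It models, for example, the placement of monitors that must see all traffic between the customers of a network. We write $P(G,T)$ for the convex hull of the incidence vectors of the separators.

The problem has a $(2-2/|T|)$-approximation algorithm [10], and it is NP-hard even on planar subcubic graphs [13]. In [7], Cornaz, Magnouche, Mahjoub and Martin give a short proof of NP-hardness for three terminals and study $P(G,T)$. They describe several families of valid inequalities and give facet conditions for the path, star tree and terminal cycle inequalities. They ask on which graphs their inequalities describe the polytope, and they leave open the complexity of separating the terminal tree inequalities [7, Remark 4.2]. Formulations for column generation are developed in [17].

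Few complete descriptions of $P(G,T)$ are known. In [20], Naves and Jost characterize when the path inequalities form a totally dual integral system; this covers the graphs without asteroidal triples. In [18], Magnouche, Mahjoub and Martin give totally dual integral descriptions for two special classes of graphs, and compose descriptions along one-node cutsets. On the algorithmic side, Galby et al. [8] solve the problem in polynomial time on chordal graphs. Bergougnoux, Papadopoulos and Telle [2] do so on graphs given with a decomposition of bounded mim-width.

A *hole* is an induced cycle of length at least four. The *house* consists of a 4-cycle and a triangle sharing an edge, and the *domino* of two 4-cycles sharing an edge. Let $\mathcal F$ consist of the house, the domino and the cycles of length at least five. A graph is *HHD-free* if it has no induced subgraph in $\mathcal F$. This class contains all chordal graphs and all distance-hereditary graphs. Since chordal graphs already have unbounded mim-width [15], neither [8] nor [2] covers it.

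In this paper we pass from individual families of facets to the whole polytope. We define the *hub inequalities*, whose validity is certified by bipartite matchings. Our main result, Theorem 4.3, is the following.

> The hub inequalities and the bounds $x\le 1$ describe $P(G,T)$ for every attachment of terminals to $G[V]$ if and only if $G[V]$ is HHD-free.

The condition concerns only $G[V]$, so the number of terminals and their neighbourhoods are arbitrary. Under the same condition we prove a min–max theorem (Theorem 4.2), and we give a compact extended formulation and a polynomial time algorithm (Theorem 3.1). We also sharpen the hardness theorem of [7]: allowing any one member of $\mathcal F$ makes the problem NP-hard and rules out compact formulations (Theorem 2.1). Finally, we answer the separation question of [7] (Theorem 5.1).

Section 2 contains the hardness results. Section 3 gives the extended formulation and the algorithm. Section 4 introduces the hub inequalities and proves the main theorem. Section 5 deals with separation, and Section 6 lists some open questions. We end this section with notation.

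Let $H=G[V]$, $n=|V|\ge1$ and $k=|T|\ge2$. We make only one standing assumption.

**Assumption 1.** No two terminals are adjacent.

A *connected set* is a nonempty subset of $V$ inducing a connected subgraph of $H$. Components are identified with their vertex sets. For $X\subseteq V$, the set $N[X]$ consists of $X$ and its neighbours in $H$. Two subsets $X,Y$ of $V$ *touch* if $Y\cap N[X]\neq\emptyset$. For $c\in\mathbb R^V$ we write $c(X)=\sum_{v\in X}c_v$. For $t\in T$, let
$$V_t=\{v\in V: v \text{ has no neighbour in } T\setminus\{t\}\}.$$
A set $U\subseteq V$ is *good* if every component of $H[U]$ is contained in some $V_t$, that is, is adjacent to at most one terminal. Thus $S$ is a separator if and only if $V\setminus S$ is good. Subsets of good sets are good.

The *size* of an extended formulation is its number of inequalities.

## 2. Complexity analysis

For $F\in\mathcal F$, let $\mathcal G_F$ be the class of instances with three terminals in which $H$ has no induced subgraph in $\mathcal F\setminus\{F\}$. As in [7], we reduce from vertex cover. We use two known results.

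- Subdividing an edge with two new vertices raises the vertex cover number $\tau$ by exactly one (Poljak [22]).
- There is an infinite family of bounded degree graphs on $\nu$ vertices whose stable set polytopes require extended formulations of size $2^{\Omega(\nu/\log \nu)}$ (Göös, Jain and Watson [11, Theorem 1 and the remark following it]).

**Theorem 2.1.** *For every fixed $F\in\mathcal F$, the MTVSP with unit weights is NP-hard on $\mathcal G_F$. Moreover, $\mathcal G_F$ contains an infinite family of instances for which every extended formulation of $P(G,T)$ has size $2^{\Omega(n/\log n)}$.*

**Proof.** Let $J=(W,E')$ be a simple graph, and order the two ends of each edge arbitrarily. We build an instance with $T=\{t_1,t_2,t_3\}$ and $W\subseteq V$. Every vertex of $W$ is adjacent to $t_3$.

*Case 1. $F$ is a cycle of length $\ell\ge5$, or $F$ is the house, in which case we put $\ell=4$.* Make $W$ a clique. For every $e=uw\in E'$, add a path
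$$u,\ p_e,\ q_e,\ z_e^1,\dots,z_e^{\ell-4},\ w,$$
and join $p_e$ to $t_1$ and $q_e$ to $t_2$.

Every hole of $H$ has a vertex outside $W$, and such vertices have degree two in $H$. Hence the holes are the added paths closed by the edges $uw$. They have length $\ell$ and are pairwise edge-disjoint. If $\ell\ge5$, this excludes the house and the domino. If $\ell=4$, it excludes the domino. So the instance is in $\mathcal G_F$.

*Case 2. $F$ is the domino.* Make $W$ a stable set. For every $e=uw\in E'$, add a vertex $b_e$ adjacent to $t_3$ and to all of $W$, and add the three paths
$$u,p_e,q_e,b_e;\qquad b_e,p'_e,q'_e,w;\qquad p'_e,g_e,z_e,q'_e.$$
Join $p_e,p'_e,q'_e$ to $t_1$, and $q_e,g_e$ to $t_2$.

The graph $H$ arises from a complete bipartite graph by successively gluing 4-cycles along edges. It is therefore bipartite and all its holes have length four. So the instance is in $\mathcal G_F$.

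In both cases, call a vertex of $V$ *free* if it has no terminal neighbour. The free vertices are those denoted by the letter $z$. Define a graph $J'$ on the other vertices of $V$. Two of them are adjacent in $J'$ if they are attached to different terminals and are joined in $H$ by a path whose internal vertices, if any, are free. Then $J'$ is obtained from $J$ by replacing each edge $e=uw$ with the path
$$u,p_e,q_e,w\quad\text{(Case 1)},\qquad u,p_e,q_e,b_e,p'_e,g_e,q'_e,w\quad\text{(Case 2)}.$$
Write this path as $u,v^e_1,\dots,v^e_{2s},w$, where $s=1$ or $s=3$.

Every path between distinct terminals contains the path of $H$ corresponding to some edge of $J'$. Conversely, each of the latter extends to a path between distinct terminals. Hence a set without free vertices is a separator if and only if it is a vertex cover of $J'$.

Each free vertex lies on the path of exactly one edge of $J'$. Replacing every free vertex of a separator by an end of that edge gives a vertex cover of $J'$ that is no larger. The minimum size of a separator is thus $\tau(J')=\tau(J)+s|E'|$, which proves NP-hardness.

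Now take the face of $P(G,T)$ on which all free vertices have value $0$. Inside it, take the face defined by
$$x_{v^e_{2i-1}}+x_{v^e_{2i}}=1\qquad \forall e\in E',\ i=1,\dots,s.$$
Let $S$ be a separator in this face and let $e=uw$. If $u\notin S$, then $v_1^e\in S$, $v_2^e\notin S$, and so on until $v_{2s}^e\notin S$ and $w\in S$. So $S\cap W$ is a vertex cover of $J$. Conversely, every vertex cover of $J$ extends to a separator in the face: for $e=uw$, take the $v_i^e$ with odd $i$ if $w$ is in the cover, and those with even $i$ otherwise.

The face therefore projects onto the vertex cover polytope of $J$, which is affinely isomorphic to its stable set polytope. For the graphs of [11] we have $n=\Theta(|W|)$, and the lower bound follows. ■

## 3. An extended formulation

We solve the problem by a dynamic program in which every step is a minimum cut computation. Galby et al. [8] use such a scheme on a tree representation of a chordal graph. Here we use one laminar family for each vertex of $H$ instead. The members of these families are components cut off by minimal separators, as in the method of Bouchitté and Todinca [4]. For triangulation algorithms on HHD-free graphs, see [5].

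In Lemmas 3.1–3.4, $H$ is assumed to be HHD-free.

### 3.1. Connected sets in HHD-free graphs

The following lemma is the only place where our positive results use the forbidden subgraphs.

**Lemma 3.1.** *Let $C_1,C_2,M_1,M_2$ be connected sets such that $C_1\cap C_2\ne\emptyset$, $M_1$ touches $M_2$, and $C_i$ does not touch $M_i$ for $i=1,2$. Then $C_1$ does not touch $M_2$, or $C_2$ does not touch $M_1$.*

**Proof.** Suppose that $C_1$ touches $M_2$ and $C_2$ touches $M_1$. The set $M=M_1\cup M_2$ is connected. Choose $r\in C_1\cap C_2$. Then $r\notin N[M]$; let $R$ be the component of $H-N[M]$ containing $r$.

Each $C_i$ is connected, contains $r$ and meets $N[M]$. So it contains a vertex $u_i\notin R$ with a neighbour in $R$, and necessarily $u_i\in N[M]\setminus M$. Since $u_i$ has no neighbour in $M_i$, the vertices $u_1$ and $u_2$ have no common neighbour in $M$. In particular, $u_1\ne u_2$.

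Let $P$ be a shortest $u_1$–$u_2$ path with nonempty interior contained in $M$. Let $Q$ be a shortest one with nonempty interior contained in $R$. The path $P$ has at least two internal vertices, and the interiors of $P$ and $Q$ do not touch. So $P\cup Q$ is a cycle of length at least five whose only possible chord is $u_1u_2$.

As $H$ is HHD-free, this chord is present, and the induced cycles $P+u_1u_2$ and $Q+u_1u_2$ have length at most four. The first has length exactly four. Hence $P\cup Q$ induces a house or a domino, a contradiction. ■

For $r\in V$, let $\mathcal L_r$ be the family of all components of the graphs $H-N[C]$, where $C$ ranges over the connected sets containing $r$.

**Lemma 3.2.** *Let $r\in V$.*

(a) *If two members of $\mathcal L_r$ touch, then one contains the other.*

(b) *$\mathcal L_r$ has at most $n-1$ members and can be listed in polynomial time.*

**Proof.** (a) Let $D_i$ be a component of $H-N[C_i]$ for $i=1,2$, where $r\in C_1\cap C_2$, and suppose that $D_1$ touches $D_2$. By Lemma 3.1 we may assume that $C_1$ does not touch $D_2$. Then $D_1\cup D_2$ is connected and avoids $N[C_1]$, so $D_2\subseteq D_1$.

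(b) For $v\notin N[r]$, let $R_v$ be the component of $H-N[v]$ containing $r$. Let $D_v\in\mathcal L_r$ be the component of $H-N[R_v]$ containing $v$. We show that every member of $\mathcal L_r$ has this form.

Let $D$ be a component of $H-N[C]$, where $C$ is connected and contains $r$. For $v\in D$ we have $C\subseteq R_v$, hence $D_v\subseteq D$. So $D$ is the union of the sets $D_v$ with $v\in D$. By (a), distinct maximal sets among these do not touch. Since $D$ is connected, there is only one maximal set, and it equals $D$. ■

Put $\mathcal D=\{V\}\cup\bigcup_{r\in V}\mathcal L_r$, so that $|\mathcal D|\le n^2$. The next lemma lets the recursion stay within $\mathcal D$.

**Lemma 3.3.** *Let $D\in\mathcal D$ and $\emptyset\neq U\subseteq D$. There are a component $C$ of $H[U]$, a vertex $r\in C$, and pairwise disjoint members of $\mathcal L_r$ that are contained in $D$, do not touch $C$, and together cover $U\setminus C$.*

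**Proof.** If $D=V$, take any $C$, any $r\in C$, and the components of $H-N[C]$.

Otherwise $D$ is a component of $H-N[C_0]$ for some connected set $C_0$. Note that a connected set which meets $D$ and does not touch $C_0$ is contained in $D$.

For each component $X$ of $H[U]$, let $R_X$ be the component of $H-N[X]$ containing $C_0$. Choose a component $C$ of $H[U]$ with $R_C$ inclusionwise minimal, and choose $r\in C$. For every other component $X$, we find $D_X\in\mathcal L_r$ such that $X\subseteq D_X\subseteq D$ and $D_X$ does not touch $C$.

*Case 1. $C\subseteq R_X$.* Let $D_X$ be the component of $H-N[R_X]$ containing $X$. It belongs to $\mathcal L_r$, and it touches neither $C$ nor $C_0$. Hence $D_X\subseteq D$.

*Case 2. $C\not\subseteq R_X$.* Then $C$ lies in another component of $H-N[X]$, so it does not touch $R_X$. Thus $R_X\subseteq R_C$, and minimality gives $R_X=R_C$. Let $D_X\in\mathcal L_r$ be the component of $H-N[C]$ containing $X$. Since $X\cap R_C=X\cap R_X=\emptyset$, the sets $D_X$ and $R_C$ are different components of $H-N[C]$. So $D_X$ does not touch $C_0\subseteq R_C$, and again $D_X\subseteq D$.

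By Lemma 3.2(a), the maximal sets among the $D_X$ are pairwise disjoint, and they have the required properties. ■

### 3.2. The formulation

A *state on $D\in\mathcal D$* is a triple $\sigma=(D,r,t)$ with $r\in D$ and $t\in T$. There are at most $kn^3$ states in all. Put
$$V_\sigma=D\cap V_t,\qquad \mathcal L_\sigma=\{A\in\mathcal L_r:A\subseteq D\}.$$
The members of $\mathcal L_\sigma$ avoid $r$, so they are proper subsets of $D$.

A *choice* for $\sigma$ is a pair $(Y,\mathcal A)$, where $Y\subseteq V_\sigma$ and $\mathcal A\subseteq\mathcal L_\sigma$ consists of pairwise disjoint sets that do not touch $Y$. Both $Y$ and $\mathcal A$ may be empty.

**Proposition 3.1.** *Let $H$ be HHD-free and $D\in\mathcal D$. A set $U\subseteq D$ is good if and only if $U=Y\cup\bigcup_{A\in\mathcal A}U_A$, where $(Y,\mathcal A)$ is a choice for a state on $D$ and each $U_A\subseteq A$ is good.*

**Proof.** ($\Rightarrow$) If $U=\emptyset$, take the empty choice. Otherwise let $C$, $r$ and the family $\mathcal A$ be given by Lemma 3.3. Choose $t$ with $C\subseteq V_t$, and put $Y=C$ and $U_A=U\cap A$.

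($\Leftarrow$) The sets $Y$ and $U_A$ are good. By the definition of a choice and Lemma 3.2(a), no two of them touch. So their union is good. ■

For every state $\sigma$ we introduce variables $\rho^\sigma\ge0$, $y_v^\sigma$ for $v\in V_\sigma$, and $z_A^\sigma$ for $A\in\mathcal L_\sigma$. We write $Z_A^\sigma$ for the sum of the $z^\sigma_{A'}$ over all $A'\in\mathcal L_\sigma$ with $A'\supseteq A$. Consider the constraints
$$0\le y^\sigma_v\le\rho^\sigma\qquad\forall v\in V_\sigma,\tag{1}$$
$$z^\sigma_A\ge0,\quad Z^\sigma_A\le\rho^\sigma\qquad\forall A\in\mathcal L_\sigma,\tag{2}$$
$$y^\sigma_v+Z^\sigma_A\le\rho^\sigma\qquad\forall A\in\mathcal L_\sigma,\ \forall v\in V_\sigma\cap N[A].\tag{3}$$

**Lemma 3.4.** *For $\rho^\sigma=1$, system (1)–(3) describes the convex hull of the incidence vectors of the choices for $\sigma$. A choice of maximum weight can be found by one minimum cut computation in a network with $O(n)$ nodes.*

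**Proof.** We omit the superscript $\sigma$. For an integer solution, (2) says that no two selected sets are nested. By Lemma 3.2(a), this means that they are disjoint. Constraint (3) says that no selected set touches a selected vertex. So the integer solutions are the choices.

The members of $\mathcal L_\sigma$ containing $A$ form a chain. Let $A^+$ be the smallest one strictly containing $A$, and read $Z_{A^+}$ as $0$ if there is none. Then $z_A=Z_A-Z_{A^+}$, so passing to the variables $Z_A$ and $\bar y_v=1-y_v$ preserves integrality in both directions. The system becomes
$$0\le\bar y_v\le1,\qquad Z_{A^+}\le Z_A\le1,\qquad Z_A\le\bar y_v\quad(v\in V_\sigma\cap N[A]).$$
Each constraint is a bound or compares two variables, so the matrix is totally unimodular. Optimizing over this system is a maximum closure problem, which reduces to a minimum cut [21]. ■

We link the states as in the formulations derived from dynamic programs in [14,19]. Variables that do not exist are read as $0$.
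$$\sum_{\sigma\text{ on }V}\rho^\sigma=1,\tag{4}$$
$$\sum_{\sigma\text{ on }D}\rho^\sigma=\sum_{\sigma}z^\sigma_D\qquad\forall D\in\mathcal D\setminus\{V\},\tag{5}$$
$$x_v=1-\sum_\sigma y^\sigma_v\qquad\forall v\in V.\tag{6}$$

**Theorem 3.1.** *If $H$ is HHD-free, then (1)–(6), with $\rho\ge0$, is an extended formulation of $P(G,T)$ of size $O(kn^5)$. For any rational weights, a minimum weight separator can be found in polynomial time, using at most $kn^3$ minimum cut computations.*

**Proof.** Each state contributes $O(n^2)$ constraints, which gives the size.

For $c\in\mathbb Q^V$ and $D\in\mathcal D$, let $f(D)$ be the maximum of $c(U)$ over the good sets $U\subseteq D$. By Proposition 3.1,
$$f(D)=\max_{\sigma\text{ on }D}\ \max_{(Y,\mathcal A)\text{ choice for }\sigma}\Big(c(Y)+\sum_{A\in\mathcal A}f(A)\Big).\tag{7}$$
We evaluate (7) in order of increasing $|D|$, using Lemma 3.4 once for each state. The minimum weight of a separator is $c(V)-f(V)$, and the optimal choices yield such a separator.

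Next let $U\subseteq V$ be good. Start with $\rho,y,z$ equal to zero and decompose $(V,U)$ by Proposition 3.1. For the state $\sigma$ used, add $1$ to $\rho^\sigma$ and add the incidence vector of the choice to $(y^\sigma,z^\sigma)$. Treat each pair $(A,U_A)$ recursively in the same way. The recursion ends because the sets shrink. The result satisfies (1)–(6), with $x$ the incidence vector of $V\setminus U$. So the projection contains $P(G,T)$.

Conversely, take any solution of the system and any $c\in\mathbb Q^V$. For a state $\sigma$ on $D$, Lemma 3.4 and (7) give
$$\sum_{v\in V_\sigma}c_vy^\sigma_v+\sum_{A\in\mathcal L_\sigma}f(A)z^\sigma_A\le f(D)\rho^\sigma .$$
This also holds when $\rho^\sigma=0$, since $y^\sigma$ and $z^\sigma$ then vanish. Sum over all states. By (5), the terms involving $f(D)$ with $D\ne V$ cancel. By (4) and (6), what remains is $cx\ge c(V)-f(V)$. As this holds for every rational $c$, we have $x\in P(G,T)$. ■

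The theorem extends to graphs that are close to HHD-free. The case $s=1$ below includes the terminal cycles and extended terminal cycles of [7].

**Corollary 3.1.** *Suppose that a set $X\subseteq V$ of $s$ vertices is given such that $H-X$ is HHD-free. Then $P(G,T)$ has an extended formulation of size $O((k+1)^skn^5)$, and the weighted MTVSP can be solved in time $(k+1)^s$ times a polynomial in the input size.*

**Proof.** Either delete each vertex of $X$ or merge it into one of the terminals. Among the $(k+1)^s$ outcomes, discard those with an edge between different terminals.

A separator of a remaining outcome, together with the deleted vertices, is a separator of $G$. Every separator $S$ arises in this way. Indeed, assign each component of $G-S$ to its terminal, or to an arbitrary terminal if it has none. Then delete $X\cap S$ and merge the vertices of $X\setminus S$ according to this assignment.

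Now apply Theorem 3.1 to each outcome, and use Balas' formulation [1] for the convex hull of a union of polytopes. ■

## 4. Polyhedral analysis

We now describe $P(G,T)$ in the original variables. In Sections 4.1 and 4.2 the graph $H$ is arbitrary.

### 4.1. Hub inequalities

A *hub* is a set $h$ of vertices and edges of $H$ any two of which touch. Here a vertex is viewed as a singleton and an edge as the pair of its ends. Thus a hub is a bramble, in the sense of Seymour and Thomas [23], whose members have at most two vertices. A hub without edges is just a clique.

Let $H-h$ be obtained from $H$ by deleting the vertices and the edges in $h$; deleting an edge does not delete its ends. We say that $h$ *cuts $v$ from $r$* if no component of $H-h$ contains both $r$ and $v$. Equivalently, every $r$–$v$ path of $H$ has a vertex or an edge in $h$. This always holds if $v\in h$, and for $v=r$ it holds only then.

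A list of hubs $h_1,\dots,h_m$, with repetitions allowed, *covers* a vector $c\in\mathbb Z_+^V$ if the following condition holds.

> For every $t\in T$ and every $r\in V_t$, there are pairwise disjoint sets $I_v\subseteq\{1,\dots,m\}$, $v\in V_t$, such that $|I_v|=c_v$ and $h_i$ cuts $v$ from $r$ for all $i\in I_v$.

The condition can be checked by solving at most $kn$ bipartite matching problems.

**Theorem 4.1.** *If $c\in\mathbb Z^V_+$ is covered by $m$ hubs, then the hub inequality*
$$\sum_{v\in V}c_vx_v\ \ge\ c(V)-m\tag{8}$$
*is valid for $P(G,T)$.*

**Proof.** We must show that $c(U)\le m$ for every good set $U$. Let $C$ be a component of $H[U]$. Choose $t$ with $C\subseteq V_t$ and $r\in C$, and take the corresponding sets $I_v$.

If $v\in C$ and $i\in I_v$, then $h_i$ has a member inside $C$, because $H[C]$ contains an $r$–$v$ path. So at least $c(C)$ hubs of the list have a member inside $C$. Different components do not touch, so no hub has members inside two of them. Summing over the components gives $c(U)\le m$. ■

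For example, let $H$ be the cycle $v_1v_2v_3v_4$, with $v_i$ adjacent to $t_i$ for $i=1,2,3$. The hubs $h_1=\{v_1,v_2,v_3v_4\}$ and $h_2=\{v_3,v_4\}$ cover the all-one vector. For $t_i$ with $i\le2$, assign $h_1$ to $v_i$ and $h_2$ to $v_4$. For $t_3$ we have $V_{t_3}=\{v_3,v_4\}$; assign $h_2$ to $r$ and $h_1$ to the other vertex. This gives $x(V)\ge2$.

### 4.2. Terminal tree and clique star inequalities

Call a hub inequality *simple* if its hubs are cliques and, for each $t$, the sets $I_v$ can be chosen so that $v\in h_i$ for all $i\in I_v$. The same sets then work for every $r$. For instance, $x_v\ge0$ is simple, with the single hub $\{v\}$.

We recall two families from [7]. A *terminal tree* is a tree $R$ in $G$ whose leaves are exactly its $q\ge2$ terminals. With $V(R)$ denoting its set of nonterminal vertices, its inequality is
$$\sum_{v\in V(R)}(d_R(v)-1)x_v\ge q-1.\tag{9}$$
The path and star tree inequalities are special cases.

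A *clique star* consists of a clique of $q$ nonterminal vertices and $q$ disjoint paths, called branches, that join these vertices to distinct terminals through nonterminal vertices. Its inequality says that the sum of $x$ over its nonterminal vertices is at least $q-1$.

**Proposition 4.1.** *Terminal tree inequalities and clique star inequalities are simple hub inequalities. For a terminal tree, cliques of size two suffice.*

**Proof.** Let $R$ be a terminal tree with $p$ nonterminal vertices, and let $c$ be the coefficient vector of (9). Take as hubs the $p-1$ cliques of size two given by the edges of $R-T$.

Given $t$, root $R$ at $t$ if $t$ belongs to $R$, and at any leaf otherwise. A vertex $v\in V(R)\cap V_t$ has $d_R(v)-1$ children, none of which is a terminal. Assign to $v$ the cliques given by the edges to these children. Since $c(V)=p+q-2$, inequality (8) is (9).

For a clique star with $p$ nonterminal vertices, let $c$ be their incidence vector. Take as hubs the central clique and the $p-q$ cliques given by the branch edges without a terminal end.

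Given $t$, distinguish the branch of $t$, or any branch if $t$ has none. On that branch, assign the central clique to the clique vertex, and assign to each other nonterminal vertex its edge towards the clique. On the other branches, assign to each vertex of $V_t$ its edge towards the terminal. This edge has no terminal end, by the definition of $V_t$. The right-hand side of (8) is $p-(p-q+1)=q-1$. ■

### 4.3. A min–max theorem

Let $B$ be the graph whose vertices are the connected sets of $H$, two distinct sets being adjacent when they touch. Cameron and Hell [6] introduced graphs of this kind for packing problems and showed that they inherit weak chordality, among other properties. Claim 4.1 follows from their work, but we include a direct proof. For the edge version of the problem, a connection with perfect graphs appears in [3].

We use two classical results.

- A graph is perfect if neither it nor its complement has a hole of length at least five (Hayward [12]).
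- In a perfect graph with nonnegative integer weights $w$, the maximum weight of a stable set equals the minimum length of a list of cliques that contains each vertex $X$ at least $w(X)$ times (Lovász [16]).

**Claim 4.1.** *If $H$ is HHD-free, then $B$ is perfect.*

**Proof.** Suppose that $B$ has a cycle $X_0,\dots,X_{\ell-1}$ with $\ell\ge5$ that is either chordless, or has $\ell=5$ and the single chord $X_1X_4$. Then
$$C_1=X_0\cup X_1,\quad C_2=X_0\cup X_{\ell-1},\quad M_1=X_{\ell-2},\quad M_2=X_2\cup\dots\cup X_{\ell-3}$$
contradict Lemma 3.1. So $B$ has no induced house and no hole of length at least five.

The complement of a 5-cycle is a 5-cycle, and the complement of a longer cycle contains an induced house. Hence Hayward's theorem applies. ■

A clique of $B$ may consist of exponentially many large sets. The next claim shows that a maximal clique is controlled by its members of size at most two.

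**Claim 4.2.** *Let $H$ be HHD-free and let $\beta$ be a maximal clique of $B$. Let $h(\beta)$ be the hub formed by the vertices and edges of $H$ that belong to $\beta$. Then no member of $\beta$ is contained in a component of $H-h(\beta)$.*

**Proof.** By maximality, a connected set lies outside $\beta$ if and only if it fails to touch some member of $\beta$.

Let $C_1,C_2\notin\beta$ be intersecting connected sets, and choose $M_i\in\beta$ not touching $C_i$. The sets $M_1$ and $M_2$ touch. By Lemma 3.1, one of them touches neither $C_1$ nor $C_2$. Hence $C_1\cup C_2\notin\beta$.

Let $D$ be a component of $H-h(\beta)$. It can be built from one of its vertices by successively adding edges of $H-h(\beta)$, each meeting the set built so far. Neither this vertex nor these edges belong to $\beta$. By the previous paragraph, $D\notin\beta$. So some member of $\beta$ does not touch $D$, and consequently no subset of $D$ belongs to $\beta$. ■

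**Theorem 4.2.** *If $H$ is HHD-free, then for every $c\in\mathbb Z_+^V$,*
$$\min\{c(S):S\text{ is a separator}\}\;=\;c(V)-\min\{m: c\text{ is covered by }m\text{ hubs}\}.$$

**Proof.** Let $m$ be the maximum of $c(U)$ over the good sets $U$. By Theorem 4.1, it suffices to cover $c$ by $m$ hubs.

Give a vertex $C$ of $B$ the weight $c(C)$ if $C$ is contained in some $V_t$, and the weight $0$ otherwise. The components of a good set form a stable set of $B$. Conversely, the union of the members of positive weight of a stable set is good. So the maximum weight of a stable set of $B$ is $m$.

By Claim 4.1, there are cliques $\beta_1,\dots,\beta_m$ of $B$ such that each connected set $C$ contained in some $V_t$ belongs to at least $c(C)$ of them. We may take these cliques to be maximal. Put $h_i=h(\beta_i)$.

Fix $t\in T$ and $r\in V_t$. Let $X\subseteq V_t$, and let $X_1,\dots,X_p$ be the components of $H[X]$. Each $X_j$ belongs to at least $c(X_j)$ of the cliques, and no clique contains two of the $X_j$. So there are at least $c(X)$ indices $i$ such that $\beta_i$ contains some $X_j$.

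For such an index, Claim 4.2 shows that $X_j$ is not contained in a component of $H-h_i$. Hence $h_i$ cuts some vertex of $X_j$ from $r$. We have proved that
$$|\{i: h_i\text{ cuts some vertex of }X\text{ from }r\}|\ge c(X)\qquad\forall X\subseteq V_t.$$
Hall's theorem, applied with $c_v$ copies of each $v\in V_t$, now gives the sets $I_v$. ■

### 4.4. The complete description

**Theorem 4.3.** *For a graph $H$ with vertex set $V$, the following are equivalent.*

(a) *$H$ is HHD-free.*

(b) *For every instance $(G,T)$ with $G[V]=H$, the polytope $P(G,T)$ is given by the hub inequalities (8) and the inequalities $x_v\le1$, $v\in V$.*

(c) *The conclusion of (b) holds for every such instance with three terminals.*

**Proof.** (a)$\Rightarrow$(b). The inequalities are valid by Theorem 4.1. For the converse, let $w\in\mathbb Z^V$ and let $\mu$ be the minimum of $wx$ over $P(G,T)$. Write $w=c-d$, where $c,d\in\mathbb Z_+^V$ have disjoint supports. A subset of $V$ containing a separator is a separator, so
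$$\mu=\min\{c(S):S\text{ is a separator}\}-d(V).$$
By Theorem 4.2, $cx\ge\mu+d(V)$ is a hub inequality. Adding $d_v$ times the inequality $-x_v\ge-1$ for every $v$ gives $wx\ge\mu$.

The rational polytope $P(G,T)$ is defined by finitely many inequalities of the form $wx\ge\mu$. This proves (b), and shows that finitely many hub inequalities suffice.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that $H$ has an induced subgraph $F\in\mathcal F$. Then $F$ has a spanning cycle
$$u_1,\ g_1,\ g_2,\ u_2,\ b_s,\dots,b_1,\ a\qquad(s\ge0)$$
whose only possible chord is $u_1u_2$. The chord is present for the house ($s=0$) and the domino ($s=1$), and absent for a cycle. Let $L=\{b_1,\dots,b_s\}$, and let $Q$ be the path $u_1,a,b_1,\dots,b_s,u_2$.

Join $t_1$ to $g_1$ and $a$, join $t_2$ to $g_2$, and join $t_3$ to $u_1$ and $u_2$. Define $x^*$ to be $\frac12$ on $\{u_1,g_1,g_2,u_2,a\}$, $0$ on $L$, and $1$ elsewhere.

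A separator avoiding $L$ meets each of the pairs
$$\{u_1,g_1\},\quad\{g_1,g_2\},\quad\{g_2,u_2\},\quad\{u_2,a\},\quad\{a,u_1\},$$
so it contains at least three of these five vertices. Since $x^*$ vanishes on $L$ and sums to $\frac52$ on the five vertices, $x^*\notin P(G,T)$.

We show that $x^*$ nevertheless satisfies every hub inequality. Let $h_1,\dots,h_m$ cover $c$. Apply the covering condition to four pairs $(t,r)$, and in each case let $I^j$ be the union of the sets $I_v$ over the vertices listed.

| Set | $(t,r)$ | Vertices $v$ | For $i\in I^j$, the hub $h_i$ contains |
|---|---|---|---|
| $I^1$ | $(t_1,g_1)$ | $g_1$ | the vertex $g_1$ |
| $I^2$ | $(t_2,g_2)$ | $g_2$ | the vertex $g_2$ |
| $I^3$ | $(t_1,a)$ | $\{a\}\cup L$ | a vertex or an edge of $Q-\{u_1,u_2\}$ |
| $I^4$ | $(t_3,u_1)$ | $\{u_1,u_2\}\cup L$ | a vertex or an edge of $Q$ |

The internal vertices of $Q$ touch neither $g_1$ nor $g_2$, so $I^3$ is disjoint from $I^1\cup I^2$. A vertex or an edge of $Q$ touches $g_j$ only if it contains $u_j$, and none contains both $u_1$ and $u_2$. So $I^1\cap I^2\cap I^4=\emptyset$.

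Every index therefore lies in at most two of the four sets, and
$$2\sum_{v\in V}c_v(1-x^*_v)=|I^1|+|I^2|+|I^3|+|I^4|\le2m.$$
This is (8) for $x^*$. As $x^*\le1$, statement (c) fails. ■

## 5. Separation

When $H$ is HHD-free, Theorem 3.1 allows us to separate over $P(G,T)$ in polynomial time by linear programming. In this section $H$ is arbitrary. The star tree inequalities can be separated in polynomial time [7, Theorem 6.2]. We first show that this does not extend to terminal trees unless P = NP.

**Theorem 5.1.** *Given $G$, $T$ and a rational vector $x^*\in[0,1]^V$, it is NP-complete to decide whether $x^*$ violates a terminal tree inequality.*

**Proof.** A violated tree is a certificate, so the problem is in NP. We reduce from exact cover by 3-sets [9]. We are given a set $W$ of $3p$ elements, where we may assume $p\ge5$, and a family of triples of $W$. The question is whether $p$ of the triples cover $W$.

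Create a vertex $o$. For each $e\in W$, create a vertex $a_e$ and a terminal adjacent only to $a_e$. For each triple $f$, create a path $o,s'_f,s_f$ and join $s_f$ to the three vertices $a_e$ with $e\in f$. With $\varepsilon=1/(p-1)$, put
$$x^*_{a_e}=1-\varepsilon,\qquad x^*_{s'_f}=2\varepsilon,\qquad x^*_{s_f}=x^*_o=0.$$

Let $R$ be a terminal tree with $q$ terminals. It contains some vertex $s_f$. Root it at $o$ if it contains $o$, and at such an $s_f$ otherwise. Let $j$ be the number of vertices $s'_f$ in $R$; each has degree two in $R$. Let $b$ be the number of vertices $s_f$ whose parent is some $a_e$.

The vertices $a_e$ of $R$ have $q+b$ children in total. So the left-hand side of (9) is $(1-\varepsilon)(q+b)+2\varepsilon j$, and (9) is violated if and only if
$$q-2j-(p-2)b\ge p.\tag{10}$$
The parent of each $a_e$ in $R$ is some $s_f$. Hence $q$ is at most three times the number of vertices $s_f$ in $R$.

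*Case 1. $R$ does not contain $o$.* Then $j=0$ and $q\le3(b+1)$. The left-hand side of (10) is at most $3$, so (10) fails.

*Case 2. $R$ contains $o$.* Then $R$ has $j+b$ vertices $s_f$, so $q\le3(j+b)$. Hence
$$q-2j-(p-2)b=q-2(j+b)-(p-4)b\le \frac q3-(p-4)b\le p.$$
Thus (10) forces $b=0$, $q=3p$ and $j=p$. The $p$ triples $f$ with $s_f$ in $R$ then cover $W$.

Conversely, an exact cover gives a terminal tree with $b=0$, $q=3p$ and $j=p$, which satisfies (10). ■

The difficulty disappears if the family is enlarged. For the edge version, Bertsimas, Teo and Vohra [3] likewise derive known inequalities from compact formulations.

**Theorem 5.2.** *Given any instance and a list $\mathcal K$ of cliques of $H$, the simple hub inequalities with hubs in $\mathcal K$ can be separated in polynomial time.*

**Proof.** Given a rational vector $x^*\in[0,1]^V$, maximize $\sum_vc_v(1-x_v^*)-\sum_{K\in\mathcal K}\lambda_K$ subject to $0\le c\le1$, $\lambda\ge0$, $\alpha\ge0$ and
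$$\sum_{K\in\mathcal K:\,v\in K}\alpha^t_{K,v}\ge c_v\quad\forall t\in T,\ \forall v\in V_t,\qquad\quad \sum_{v\in K}\alpha^t_{K,v}\le\lambda_K\quad\forall t\in T,\ \forall K\in\mathcal K.$$
This linear program has polynomial size and a finite optimum.

Suppose that an inequality of the family is violated. Let $\lambda_K$ be the multiplicity of $K$ in its list, and let $\alpha^t_{K,v}$ be the number of copies of $K$ assigned to $v$ for the terminal $t$. Dividing $(c,\lambda,\alpha)$ by $\max_vc_v$ gives a solution of positive value.

Conversely, multiply a rational solution of positive value by a common denominator. Then $\alpha$ shows that $c$ is covered by the list with $\lambda_K$ copies of each $K$, and the resulting simple hub inequality is violated. ■

Taking for $\mathcal K$ the cliques of size two and using Proposition 4.1 gives the following.

**Corollary 5.1.** *In any graph, whenever $x^*$ violates a terminal tree inequality, a valid inequality violated by $x^*$ can be found in polynomial time.*

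## 6. Conclusion

The hub inequalities unify the path, star tree, clique star and terminal tree inequalities. Together with the upper bounds, they describe the separator polytope for all attachments of terminals exactly when the nonterminal vertices induce an HHD-free graph. For these graphs the problem has a min–max theorem, a compact extended formulation and a polynomial time algorithm. Allowing any one forbidden subgraph rules out compact formulations and, unless P = NP, polynomial time algorithms.

Several questions remain. We have not determined which hub inequalities define facets. Theorem 4.3 quantifies over all attachments of terminals, and it would be useful to have a characterization for a fixed pair $(G,T)$, as [20] gives for the path inequalities. The question of [7] for its own list of inequalities is also still open. Finally, the separation routine of Theorem 5.2 has yet to be tested in a Branch-and-Cut algorithm.
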